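\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\esc}{esc}

\begin{document}

\title{Escape through a mesh without the restricted isometry property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the columns of a matrix with the restricted isometry property (RIP) are given random signs, its null space misses any prescribed subset of the sphere of small Gaussian width. This conclusion concerns the null space alone, and Cahill, Chen and Wang showed that a null space can be good for sparse recovery without belonging to any RIP matrix. We ask which null spaces escape in this way. We prove that if every null vector $v\in\R^N$ satisfies $\|v\|_1\geq\sqrt s\|v\|_2$, then the randomly signed null space misses, with high probability, any given set of squared width at most $c\,s\log s/\log N$. We construct examples showing that this threshold is sharp up to constants. No logarithm is lost when $s$ is a power of $N$, and the hypothesis is then also necessary. A robust version gives the lower half of the Johnson--Lindenstrauss inequality with no upper bound on the matrix. In particular, every matrix that stably and robustly recovers $s$-sparse vectors in the Euclidean norm will, after random sign changes, recover all $n_1\times n_2$ matrices of rank up to $cs/(n_1+n_2)$.
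\end{abstract}

\section{Introduction}

Let $x\in\R^N$ be a structured signal, observed through a matrix $\Phi\in\R^{M\times N}$ as $y=\Phi x+e$ with $\|e\|_2\leq\eta$. A standard estimate of $x$ is
\begin{equation}\label{equ:min}
\hat x=\arg\min\|\bar x\|_\sharp\qquad\text{subject to}\qquad\|\Phi\bar x-y\|_2\leq\eta,
\end{equation}
where the norm is matched to the structure: the $\ell_1$ norm for sparse vectors (Basis Pursuit), the nuclear norm for matrices of low rank, and so on. Noiseless recovery succeeds when $\ker\Phi$ misses a set $T\subset\Sb^{N-1}$ of descent directions. The relevant size of $T$ is its \emph{Gaussian width}
$$w(T)=\E\sup_{x\in T}|\ip gx|,\qquad g\sim N(0,I_N).$$
By Gordon's escape theorem \cite{G88}, the null space of a Gaussian matrix is likely to miss $T$ once $M\geq Cw(T)^2$.

A fixed matrix cannot do this for all $T$, but $N$ random signs can be enough. Let $\eps$ be uniform on $\{\pm1\}^N$, and put $D_\eps=\operatorname{diag}(\eps)$. Krahmer and Ward \cite{KW11} proved that if $\Phi$ has the restricted isometry property (RIP), then $\Phi D_\eps$ nearly preserves norms on any given finite set of suitable size. Oymak, Recht and Soltanolkotabi \cite{ORS18} and Mendelson \cite{M21} extended this to sets of small width. An RIP matrix is therefore useful for much more than the sparse vectors it was designed for.

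Whether $\ker(\Phi D_\eps)$ misses $T$ depends only on $\ker\Phi$. So the escape part of these theorems extends to the matrices that share their null space with a suitable RIP matrix. Cahill, Chen and Wang \cite{CCW16} call such matrices RIP-NSP, and they prove that RIP-NSP is strictly stronger than the null space property (NSP), which characterizes exact recovery by Basis Pursuit. This leaves us with a question. Where, between NSP and RIP-NSP, does a null space acquire the ability to escape from arbitrary sets? We measure that ability as follows.

\begin{definition}[Escape threshold]
For a matrix $\Phi$ with nontrivial null space, let
$$\esc(\Phi)=\inf\left\{w(T)^2:\ T\subset\Sb^{N-1},\ \Pb\big(\ker(\Phi D_\eps)\cap T\neq\emptyset\big)\geq1/2\right\}.$$
\end{definition}

There is one obvious obstruction. If $v$ is a unit null vector, then the set of all sign changes of $v$ meets $\ker(\Phi D_\eps)$ for every $\eps$, and its width is $\sqrt{2/\pi}\|v\|_1$. Hence
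\begin{equation}\label{equ:obvious}
\esc(\Phi)\leq s(\Phi):=\min_{v\in\ker\Phi\setminus\{0\}}\frac{\|v\|_1^2}{\|v\|_2^2}.
\end{equation}
The condition $s(\Phi)\geq s$ is the \emph{width property} of Kashin and Temlyakov \cite{KT07}, which we abbreviate to $s$-WP. Its counterpart for noisy measurements is the \emph{robust width property} of Cahill and Mixon \cite{CM14}. We say that $\Phi$ has $(s,\tau)$-RWP if
\begin{equation}\label{equ:rwp}
\|x\|_2\leq\frac{\|x\|_1}{\sqrt s}+\tau\|\Phi x\|_2\qquad\text{for all }x\in\R^N.
\end{equation}
Throughout, $\tau>0$, $2\leq s\leq N$, and
$$\kappa=\frac{s\log s}{\log N}.$$

Our first result is that the width property alone forces escape.

\begin{theorem}\label{thm:main}
For every $0<\delta<1$ there is $c>0$, depending only on $\delta$, with the following property. Suppose $\Phi\in\R^{M\times N}$ has $(s,\tau)$-RWP, and $T\subset\Sb^{N-1}$ satisfies $w(T)^2\leq c\kappa$. Then with probability at least $1-2e^{-c\kappa}$,
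\begin{equation}\label{equ:main}
\|\Phi D_\eps x\|_2\geq\frac{1-\delta}{\tau}\qquad\text{for all }x\in T.
\end{equation}
If $\Phi$ is only assumed to have $s$-WP, then $\ker(\Phi D_\eps)\cap T=\emptyset$ with at least the same probability.
\end{theorem}

Together with \eqref{equ:obvious} and the trivial bound $\esc(\Phi)\geq2/\pi$, this gives
\begin{equation}\label{equ:esc}
c\,\frac{\log s(\Phi)}{\log N}\,s(\Phi)\leq\esc(\Phi)\leq s(\Phi).
\end{equation}
So when $s(\Phi)$ is at least a fixed power of $N$, the escape threshold is determined up to a constant by a condition on individual null vectors. For example, \emph{every} subspace on which $\|v\|_1\geq c\sqrt N\|v\|_2$ escapes, after random sign changes, from sets of squared width proportional to $N$.

The constant $1/\tau$ in \eqref{equ:main} is best possible, as $\Phi=I/\tau$ shows. There is no companion upper bound, since \eqref{equ:rwp} survives multiplying $\Phi$ by any large number. The theorem also cannot be reduced to the RIP case by row operations, as we explain in Section \ref{sec:review}.

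Up to constants, RWP is \emph{equivalent} to the stable and robust success of Basis Pursuit. Theorem \ref{thm:main} therefore turns a recovery guarantee for sparse vectors into a guarantee for other models, regardless of how the first one was obtained. Corollary \ref{cor:norm} states this for an arbitrary norm. For the nuclear norm it reads as follows.

\begin{corollary}\label{cor:rank}
There is an absolute constant $c>0$ for which the following holds. Identify $\R^N$ with $\R^{n_1\times n_2}$, let $\Phi$ have $(s,\tau)$-RWP, and let $1\leq r\leq cs/(n_1+n_2)$ be an integer. With probability at least $1-2e^{-cs}$, for all $X$, $y$ and $\eta$ with $\|y-\Phi D_\eps X\|_2\leq\eta$, nuclear norm minimization with the sensing matrix $\Phi D_\eps$ returns $\hat X$ with
$$\|\hat X-X\|_F\leq4\tau\eta+\frac{\sigma_r(X)}{\sqrt r},$$
where $\sigma_r(X)$ is the nuclear norm distance from $X$ to the matrices of rank at most $r$.
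\end{corollary}

The range of $r$ is optimal up to the constant. Indeed, if $n_1\leq n_2$, the null space could be spanned by a zero-one matrix whose $\lceil s\rceil$ ones lie in $\lceil s/n_2\rceil$ rows.

One might suspect that the factor $\log s/\log N$ comes from the proof. Our second result is that it is really there.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that for all $2\leq s\leq N$, one can find a matrix $\Phi$ with $N$ columns and $s$-WP, and a set $T\subset\Sb^{N-1}$ with $w(T)^2\leq C(1+\kappa)$, for which $\ker(\Phi D_\eps)$ meets $T$ for every $\eps\in\{\pm1\}^N$.
\end{theorem}

Thus the smallest escape threshold among matrices with $s$-WP has order $1+s\log s/\log N$ over the whole range of parameters.

We have not optimized the dependence of $c$ on $\delta$. Also, the matrices in Theorem \ref{thm:sharp} have many rows, and we do not know whether the factor $\log s/\log N$ is needed when $M=O(s\log(eN/s))$. Section \ref{sec:review} reviews the properties involved and the earlier work. Section \ref{sec:proof} contains the proofs.

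\section{RIP, widths, and random signs}\label{sec:review}

We begin with notation. For an index set $I$, the vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. The entrywise product is $x\circ y$, and $B_p^N$ is the unit ball of $\ell_p^N$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

A matrix has $(s,\gamma)$-NSP if $\|v_I\|_1\leq\gamma\|v_{I^c}\|_1$ for all null vectors $v$ and all $|I|\leq s$. Its restricted isometry constant $\delta_k$ is the supremum of $|\|\Phi x\|_2^2-1|$ over $k$-sparse unit vectors. The closest predecessor of Theorem \ref{thm:main} is the main result of \cite{ORS18}. We quote it with the improved probability estimate of Mendelson.

\begin{theorem}[{\cite[Theorem 1.11]{M21}}]\label{thm:ors}
Suppose $s\geq\log N$ and $\delta_k(\Phi)\leq\sqrt{k/s}$ for all $k\leq \lceil s\rceil$. For every $T\subset\Sb^{N-1}$, with probability at least $1-2e^{-cw(T)^2}$,
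$$\sup_{x\in T}\left|\|\Phi D_\eps x\|_2^2-1\right|\leq C\left(\frac{w(T)}{\sqrt s}+\frac{w(T)^2}{s}\right).$$
\end{theorem}

The proofs in \cite{KW11,ORS18,M21} control the off-diagonal part of $\Phi^*\Phi$, so they use the upper half of RIP even to obtain lower bounds. The small-ball method \cite{M15} does produce lower bounds without upper ones, but it relies on independent random rows. In our setting the rows are arbitrary, and all of them see the same signs.

Up to constants, $s$-WP characterizes the bound $\|\hat x-x\|_2\leq C\sigma_s(x)/\sqrt s$ for noiseless Basis Pursuit \cite{KT07}, where $\sigma_s(x)$ is the $\ell_1$ distance from the vector $x$ to the $s$-sparse vectors. Likewise RWP characterizes this bound with an added noise term $C\tau\eta$ \cite[Theorem 3]{CM14}. Our form \eqref{equ:rwp} differs from the definition in \cite{CM14} only by constants. The two width properties are related as follows.

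\begin{remark}\label{rem:wp}
If $\Phi$ has $s$-WP, then it has $(s,\tau)$-RWP with $\tau=(1+\sqrt{N/s})/\lambda(\Phi)$, where $\lambda(\Phi)$ is its least positive singular value. To see this, write $x=v+x'$ with $v\in\ker\Phi$ and $x'\perp\ker\Phi$. Then $\|v\|_2\leq(\|x\|_1+\sqrt N\|x'\|_2)/\sqrt s$ and $\|x'\|_2\leq\|\Phi x\|_2/\lambda(\Phi)$. Hence the last assertion of Theorem \ref{thm:main} follows from the first.
\end{remark}

Two examples place escape strictly inside the gap found in \cite{CCW16}. First, NSP is not sufficient. The $(s,\gamma)$-NSP matrix constructed there, with $N\geq11s$, has a null vector $d$ with $\|d\|_1\leq3N/2$ and first entry $(N-4s)\gamma/4$. By \eqref{equ:obvious}, its escape threshold is at most $100/\gamma^2$, however large $s$ is.

Second, RIP-NSP is not necessary. By Kashin's theorem \cite{K77}, there is an orthogonal $n\times n$ matrix $U$ with $\|x\|_1+\|Ux\|_1\geq c\sqrt n\|x\|_2$ for all $x$. For $t\geq1$, the subspace $\{(x,tUx):x\in\R^n\}$ has the width property of order $c^2n/(2t^2)$. Any matrix $[A_1\ A_2]$ that vanishes on it has $\|A_1\|_F=t\|A_2\|_F$, and so $1+\delta_1\geq t^2(1-\delta_1)$. For $t=3$ the escape threshold is proportional to $n$ by \eqref{equ:esc}, yet $\delta_1\geq4/5$. For $t=n^{1/4}$ the threshold is at least a multiple of $\sqrt n$, while every matrix with this null space has column norms that differ by a factor of at least $n^{1/4}$.

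We will use the following known results.

\begin{lemma}[Contraction and Sudakov minoration \cite{LT91}]\label{lm:basic}
Let $T\subset\Sb^{N-1}$.
\begin{enumerate}
\item[(a)] For fixed $h\in\R^N$, we have $\E\sup_{x\in T}|\ip h{D_\eps x}|\leq2\|h\|_\infty w(T)$.
\item[(b)] For $\alpha>0$, there is a Euclidean $\alpha$-net $T_0\subset T$ with $\log|T_0|\leq Cw(T)^2/\alpha^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Talagrand {\cite[Theorem 4.1.1]{T95}}]\label{lm:tal}
For a nonempty set $\Gc\subset\{\pm1\}^n$, let
$$d(\eps,\Gc)=\sup_{\|x\|_2\leq1}\ \min_{\eps'\in\Gc}\sum_{i:\,\eps_i\neq\eps_i'}|x_i|.$$
Then $\Pb(d(\eps,\Gc)>t)\leq e^{-t^2/4}/\Pb(\Gc)$ for all $t>0$.
\end{lemma}

\begin{lemma}[Litvak et al.\ {\cite[Theorem 4.2]{LPRT05}}]\label{lm:lprt}
There are absolute constants $C_1,C>1$ such that whenever $C_1n\leq K\leq2^n$, some $\Gamma\in\{\pm1\}^{n\times K}$ has the following property. Every $x\in\R^n$ can be written as $x=\Gamma u$ with
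$$\|u\|_1\leq C\left(\|x\|_\infty+\frac{\|x\|_2}{\sqrt{\log(K/n)}}\right).$$
\end{lemma}

The last lemma restates the inclusion $\Gamma B_1^K\supset c\,(B_\infty^n\cap\sqrt{\log(K/n)}B_2^n)$, which holds with positive probability for a random sign matrix.

\section{Proofs}\label{sec:proof}

\subsection{The width property implies escape}

Replacing $\Phi$ by $\tau\Phi$, we assume $\tau=1$ until Theorem \ref{thm:main} is proved. The hypothesis enters only through its dual form.

\begin{lemma}\label{lm:dual}
If $\Phi$ has $(s,1)$-RWP, then there are odd maps $h:\R^N\to\R^N$ and $z:\R^N\to\R^M$ such that for every $u$,
\begin{equation}\label{equ:dual}
u=h(u)+\Phi^*z(u),\qquad\|h(u)\|_\infty\leq\frac{\|u\|_2}{\sqrt s},\qquad\|z(u)\|_2\leq\|u\|_2.
\end{equation}
\end{lemma}
\begin{proof}
The right side of \eqref{equ:rwp} is the support function of the compact convex set $s^{-1/2}B_\infty^N+\Phi^*B_2^M$, so this set contains $B_2^N$. Choose a decomposition for one vector of each pair $\pm u$, and negate it for the other.
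\end{proof}

Here is the idea of the proof. Given a unit vector $a$, we want a vector $Z$ of norm about one such that $\ip Z{\Phi D_\eps x}\approx\ip ax$ on $T$. This bounds $\|\Phi D_\eps x\|_2$ from below for $x$ near $a$. The choice $Z=z(D_\eps a)$ leaves the error $\ip{h(D_\eps a)}{D_\eps x}$, and Lemma \ref{lm:basic}(a) does not apply to it because $h$ depends on the signs. The linear choice $Z=\sum_i\eps_ia_iz(e_i)$ can be decoupled, but it costs a factor $\sqrt{\log N}$ in the $\ell_\infty$ norm. Instead we apply \eqref{equ:dual} to a random sparse vector whose energy is divided equally among about $\log s$ scales, and transfer the result to the discrete cube by a linear operator.

The next lemma is what makes this operator bounded. Its proof follows the scheme of Bonami \cite{B70}, a two-point inequality followed by tensorization. See \cite{KS88} for related comparisons of multilinear forms. The point here is that only the weak $L_2$ norm has to shrink as $p\to1$, while the variance can stay constant.

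\begin{lemma}\label{lm:compare}
Let $1<p\leq3/2$, and let $\zeta_1,\dots,\zeta_N$ be independent symmetric random variables with
\begin{equation}\label{equ:zeta}
\E\zeta_i^2\leq\frac1{12},\qquad\Pb(|\zeta_i|>y)\leq\frac{p-1}{64y^2}\quad\text{for all }y>0.
\end{equation}
Then $\E|P(\zeta)|^p\leq\E|P(\eps)|^p$ for every real multilinear polynomial $P$.
\end{lemma}
\begin{proof}
We may replace the variables one at a time, conditioning on the others. So it suffices to treat one variable $\zeta$ and an affine $P$. Since $\E|\zeta|^p\leq12^{-p/2}\leq1/2$, the case $P(0)=0$ is clear. By homogeneity and symmetry, it remains to show that $\E\psi(t\zeta)\leq\psi(t)$ for $t>0$, where
$$\psi(y)=\frac{|1+y|^p+|1-y|^p}{2}-1.$$
Jensen's inequality gives $|y|^p-1\leq\psi(y)\leq(1+y^2)^{p/2}-1\leq|y|^p$. For $t\geq2$ we conclude that $\E\psi(t\zeta)\leq t^p/2\leq\psi(t)$.

Now let $t\leq2$. We have $\psi(0)=\psi'(0)=0$, and on $(-1,1)$,
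$$\psi''(y)=\frac{p(p-1)}2\left((1+y)^{p-2}+(1-y)^{p-2}\right)\geq p-1.$$
Thus $\psi(t)\geq(p-1)t^2/2$ for $t\leq1$. Convexity gives $\psi(t)\geq t\psi(1)$ for $t\geq1$, so
\begin{equation}\label{equ:psilow}
\psi(t)\geq(p-1)t^2/4\qquad(0\leq t\leq2).
\end{equation}
For $|y|\leq1/2$ we have $\psi''(y)\leq3(p-1)$, and hence $\psi(y)\leq\frac32(p-1)y^2$. The event $|t\zeta|\leq1/2$ therefore contributes at most $(p-1)t^2/8$ to $\E\psi(t\zeta)$. Its complement contributes at most
\begin{align*}
\E|t\zeta|^p\one_{\{|t\zeta|>1/2\}}&=2^{-p}\,\Pb(|t\zeta|>1/2)+\int_{1/2}^\infty py^{p-1}\Pb(|t\zeta|>y)\,dy\\
&\leq\frac{(p-1)t^2}{64}\cdot2^{2-p}\cdot\frac{2}{2-p}\leq\frac{(p-1)t^2}{8}.
\end{align*}
Adding the two contributions and using \eqref{equ:psilow} finishes the proof.
\end{proof}

Suppose now that $\zeta$ takes finitely many values. Write $\zeta^I=\prod_{i\in I}\zeta_i$. To a function $F$ of $\zeta$ we associate the multilinear polynomial
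$$(\Rc F)(\eps)=\sum_{I\subset\{1,\dots,N\}}\E[F\zeta^I]\,\eps^I.$$
On vector-valued functions, $\Rc$ acts entry by entry. We write $\partial_i$ for the derivative of a polynomial in its $i$th variable.

\begin{corollary}\label{cor:R}
Let $\zeta$ be finitely valued and as in Lemma \ref{lm:compare}. Let $q=p/(p-1)$, and suppose $\E\zeta_i^2\leq\nu^2\leq1$ for all $i$. Then for real-valued $F$:
\begin{enumerate}
\item[(a)] $(\E|\Rc F|^q)^{1/q}\leq\sup|F|$;
\item[(b)] $\E(\Rc F)^2\leq\E F^2$, and if $\E F=0$ then $\E\Rc F=0$ and $\E(\Rc F)^2\leq\nu^2\E F^2$;
\item[(c)] $(\E(\partial_i\Rc F)^2)^{1/2}\leq\sup|F|\cdot\E|\zeta_i|$.
\end{enumerate}
\end{corollary}
\begin{proof}
Every function on the cube is a multilinear polynomial $P$, and $\E[P(\eps)\Rc F(\eps)]=\E[P(\zeta)F]$. By Lemma \ref{lm:compare} this is at most $\sup|F|\,(\E|P(\eps)|^p)^{1/p}$, so (a) follows by duality. The monomials $\zeta^I$ are orthogonal and satisfy $\E(\zeta^I)^2\leq\nu^{2|I|}$, so (b) follows from Bessel's inequality. Finally, $\partial_i\Rc F=\Rc(\E_{\zeta_i}[\zeta_iF])$, where $\E_{\zeta_i}$ averages over $\zeta_i$ alone. Thus (b) implies (c).
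\end{proof}

We can now construct $Z$.

\begin{proposition}\label{pro:main}
Let $\Phi$ have $(s,1)$-RWP with $s\geq16$, let $0<\rho<1$, and let $\|a\|_2\leq1$. There is a map $Z:\{\pm1\}^N\to\R^M$, depending only on the signs in the support of $a$, such that
\begin{enumerate}
\item[(a)] $\E Z=0$ and $\E\|Z\|_2^2\leq\|a\|_2^2$;
\item[(b)] $\E\|\Phi^*Z\|_\infty\leq2\|a\|_\infty+C/\sqrt{\rho\kappa}$;
\item[(c)] for every $T\subset\Sb^{N-1}$,
$$\E\sup_{x\in T}\big|\ip ax-\ip Z{\Phi D_\eps x}\big|\leq\rho+\frac C{\sqrt\rho}\left(s^{-1/4}+\frac{w(T)}{\sqrt\kappa}\right).$$
\end{enumerate}
\end{proposition}
\begin{proof}
Call an entry of $a$ large if $a_i^2>1/(2\sqrt s)$. We treat separately the case where all nonzero entries are large and the case where none is, and obtain (b) with $\|a\|_\infty$ in place of $2\|a\|_\infty$. In the first case the additive term $\rho$ in (c) does not appear. For general $a$, we split it into these two parts and add the two maps. They are independent and centered, so (a) is preserved, and (b) and (c) follow from the triangle inequality.

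\medskip
\noindent\textbf{Step 1: Large entries}

If all nonzero entries are large, the support $A$ of $a$ has at most $2\sqrt s$ elements. Take $Z=z(D_\eps a)$. Lemma \ref{lm:dual} gives (a), and also (b) because $\kappa\leq s$. The error in (c) is $\ip{h(D_\eps a)}{D_\eps x}$. The coordinates in $A$ contribute at most $\sqrt{|A|/s}\leq\sqrt2s^{-1/4}$. After conditioning on $\eps_A$, Lemma \ref{lm:basic}(a) bounds the expected supremum of the remaining sum by $2w(T)/\sqrt s$.

\medskip
\noindent\textbf{Step 2: A sparse vector with many scales}

From now on $a_i^2\leq1/(2\sqrt s)$ for all $i$. Put
$$J=\lfloor\log_4\sqrt s\rfloor,\qquad q=2\log N,\qquad p=\frac q{q-1},\qquad\theta=\frac1{10\sqrt q}.$$
Then $J\geq1$, $(\log s)/6\leq J\leq q$, and $1+1/q\leq p\leq3/2$. Let $u_1,\dots,u_N$ be independent and symmetric, with
$$\Pb(|u_i|=2^{-j})=4^ja_i^2\qquad(j=1,\dots,J),$$
and $u_i=0$ otherwise. This is possible because these probabilities add up to at most $\frac434^Ja_i^2\leq\frac23$. Let $\zeta_i=\theta u_i/a_i$, with $\zeta_i=0$ when $a_i=0$. Then $u=\theta^{-1}a\circ\zeta$ is a function of $\zeta$, and $\E u_i^2=Ja_i^2$. Summing over $j$ gives
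\begin{equation}\label{equ:moments}
\E\zeta_i^2\leq\theta^2J\leq\frac1{100},\qquad
\Pb(|\zeta_i|>y)\leq\frac{4\theta^2}{3y^2}=\frac1{75qy^2},\qquad
\E|\zeta_i|\leq2s^{1/4}\theta|a_i|.
\end{equation}
In particular \eqref{equ:zeta} holds, and Corollary \ref{cor:R} applies with $\nu^2=\theta^2J$. Note that $\Rc F$ never involves a variable $\eps_i$ with $a_i=0$.

Let $\Omega$ be the event $\|u\|_2^2\leq2J/\rho$. For each $i$, its complement is contained in $\{\sum_{l\neq i}u_l^2>J/\rho\}$. The latter event is independent of $u_i$ and has probability at most $\rho$. Hence $\E[u_i^2\one_\Omega]=\lambda_iJa_i^2$ for some $\lambda_i\in[1-\rho,1]$. Put $a_i'=\lambda_ia_i$, so that $\|a-a'\|_2\leq\rho$. The function $u_i\one_\Omega$ is odd in $\zeta_i$ and even in every other variable, and therefore
$$\Rc(u_i\one_\Omega)=\E[\zeta_iu_i\one_\Omega]\,\eps_i=\theta Ja_i'\eps_i.$$
Multiplying \eqref{equ:dual} by $\one_\Omega$ and applying $\Rc$, we obtain the polynomial identity
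\begin{equation}\label{equ:poly}
a'\circ\eps=H(\eps)+\Phi^*G(\eps),\qquad H=\frac{\Rc(h(u)\one_\Omega)}{\theta J},\quad G=\frac{\Rc(z(u)\one_\Omega)}{\theta J}.
\end{equation}

Every entry of $h(u)\one_\Omega/(\theta J)$ is bounded in absolute value by
$$\beta:=\frac1{\theta J}\sqrt{\frac{2J}{\rho s}}=\sqrt{\frac{200q}{\rho sJ}}\leq\frac{50}{\sqrt{\rho\kappa}}.$$
Parts (a) and (c) of Corollary \ref{cor:R}, together with \eqref{equ:moments}, give
\begin{equation}\label{equ:H}
\E\|H\|_\infty\leq N^{1/q}\beta\leq2\beta,\qquad\sum_i\E(\partial_iH_i)^2\leq4\beta^2\theta^2\sqrt s\leq\frac8{\rho\sqrt s}.
\end{equation}
Since $z(u)\one_\Omega$ is odd, part (b) gives
\begin{equation}\label{equ:G}
\E G=0,\qquad\E\|G\|_2^2\leq\frac{\theta^2J}{(\theta J)^2}\,\E\|u\|_2^2=\|a\|_2^2.
\end{equation}

\medskip
\noindent\textbf{Step 3: Smoothing and decoupling}

Define $Z(\eps)=2G(\eps/2)$. This multiplies the part of $G$ of degree $d\geq1$ by $2^{1-d}$, so \eqref{equ:G} implies (a). Evaluating \eqref{equ:poly} at $\eps/2$ yields
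\begin{equation}\label{equ:Z}
\Phi^*Z(\eps)=D_\eps a'-2H(\eps/2).
\end{equation}
Let $I$ be a uniformly random subset of $\{1,\dots,N\}$, independent of $\eps$. By multilinearity, $H(\eps/2)=\E_IH(\eps_I)$. For fixed $I$, the vector $H(\eps_I)$ is the conditional expectation of $H(\eps)$ given $\eps_I$, so $\E_\eps\|H(\eps_I)\|_\infty\leq2\beta$. With \eqref{equ:Z}, this proves (b).

The polynomial $H_i$ is affine in its $i$th variable. Separating the terms that contain this variable from those that do not, we find
$$2\eps_iH_i(\eps/2)=(\partial_iH_i)(\eps/2)+4\,\E_I\big[\one_{\{i\notin I\}}\eps_iH_i(\eps_I)\big].$$
So by \eqref{equ:Z},
$$\ip ax-\ip Z{\Phi D_\eps x}=\ip{a-a'}x+\sum_i(\partial_iH_i)(\eps/2)\,x_i+4\,\E_I\sum_{i\notin I}H_i(\eps_I)\,\eps_ix_i.$$
The first term is at most $\rho$ in absolute value. Halving the argument of a multilinear polynomial does not increase its $L_2$ norm. Hence, by Cauchy--Schwarz and \eqref{equ:H}, the expected supremum of the absolute value of the second term is at most $\sqrt{8/\rho}\,s^{-1/4}$. In the third term, the coefficients $H_i(\eps_I)$ are independent of the signs outside $I$. We move $\E_I$ outside the supremum, condition on $I$ and $\eps_I$, and apply Lemma \ref{lm:basic}(a). This gives the bound $8w(T)\,\E\|H(\eps_I)\|_\infty\leq16\beta w(T)$, which proves (c).
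\end{proof}

Proposition \ref{pro:main} only gives bounds in expectation, while we need to handle exponentially many vectors $a$ at once. We will show that almost every sign pattern can borrow the vector $Z$ of a nearby good pattern. As in \cite{KW11}, the signs of the largest entries are first fixed.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\alpha=\delta/4$ and $\rho=\alpha^2/16$. The constant $c<1/32$ will be taken small in terms of $\alpha$. We may assume $c\kappa\geq1/2$, since otherwise the probability bound is vacuous. Then $s\geq\kappa\geq1/(2c)\geq16$. Set $k=\sqrt c\,\kappa$, and let $T_0$ be the $\alpha$-net given by Lemma \ref{lm:basic}(b).

Fix $x^0\in T_0$, and let $S=\{i:|x_i^0|^2>1/k\}$ and $a=x^0_{S^c}$. Then $|S|\leq k$ and $\|a\|_\infty\leq k^{-1/2}$. Fix also $\omega\in\{\pm1\}^S$, and let $b$ have entries $\omega_ix_i^0$ on $S$ and zero elsewhere. We will bound the probability of failure near $x^0$ conditionally on $\eps$ agreeing with $\omega$ on $S$.

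Let $T'$ consist of all vectors obtained from elements of $T$ by changing signs inside $S$. Then
$$w(T')\leq\E\|g_S\|_2+w(T)\leq2c^{1/4}\sqrt\kappa.$$
With $Z$ given by Proposition \ref{pro:main} for $a$, define
$$Y=z(b)+Z,\qquad f=\Phi^*Y-b=\Phi^*Z-h(b),\qquad\Delta=\sup_{x\in T'}\big|\ip ax-\ip f{D_\eps x}\big|.$$
All three are functions of the signs in $S^c$ only. For $\Delta$, this holds because $a$ vanishes on $S$ and $T'$ is invariant under sign changes in $S$. Proposition \ref{pro:main}, applied to $T'$, together with Lemma \ref{lm:basic}(a) for the term $h(b)$, shows that for small $c$,
\begin{align*}
\E\|Y\|_2^2&\leq\|b\|_2^2+\|a\|_2^2=1,\\
\E\|f\|_\infty&\leq2k^{-1/2}+C(\rho\kappa)^{-1/2}\leq3k^{-1/2},\\
\E\Delta&\leq\rho+Cc^{1/4}\rho^{-1/2}\leq2\rho.
\end{align*}
Let $\Gc\subset\{\pm1\}^{S^c}$ be the set on which
$$\|Y\|_2\leq1+\alpha,\qquad\|f\|_\infty\leq\frac{24}{\alpha\sqrt k},\qquad\Delta\leq\alpha.$$
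By Markov's inequality, the first condition holds with probability at least $\alpha/2$, and each of the other two fails with probability at most $\alpha/8$. So $\Pb(\Gc)\geq\alpha/4$.

Take $t=\alpha^2\sqrt k/48$. By Lemma \ref{lm:tal}, we have $d(\eps_{S^c},\Gc)\leq t$ except with conditional probability at most $(4/\alpha)e^{-t^2/4}$. Suppose that this inequality holds, and let $x\in T$ satisfy $\|x-x^0\|_2\leq\alpha$. Then there is $\eps'\in\Gc$, which we extend by $\omega$ on $S$, with $\|(D_\eps-D_{\eps'})x\|_1\leq2t$. With $Y$ and $f$ evaluated at $\eps'$,
\begin{align*}
\ip Y{\Phi D_\eps x}&=\ip b{D_\eps x}+\ip f{D_{\eps'}x}+\ip f{(D_\eps-D_{\eps'})x}\\
&\geq\ip{x_S^0}x+\big(\ip ax-\alpha\big)-\frac{48t}{\alpha\sqrt k}=\ip{x^0}x-2\alpha\geq1-3\alpha.
\end{align*}
Consequently $\|\Phi D_\eps x\|_2\geq(1-3\alpha)/(1+\alpha)\geq1-\delta$.

We now average over $\omega$ and take a union bound over $x^0\in T_0$. The probability that \eqref{equ:main} fails is at most
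$$\frac4\alpha\exp\left(\frac{Cc\kappa}{\alpha^2}-10^{-4}\alpha^4\sqrt c\,\kappa\right).$$
Since $c\kappa\geq1/2$, this is at most $e^{-c\kappa}$ when $c$ is small enough in terms of $\alpha$. The assertion about $s$-WP follows from Remark \ref{rem:wp}.
\end{proof}

We return to general $\tau$. Theorem \ref{thm:main} transfers the robust width property from the $\ell_1$ norm to any other norm. For null vectors, the next statement is the low $M^*$ estimate \cite{PT86,G88}, with the uniformly random subspace replaced by a randomly signed fixed one.

\begin{corollary}\label{cor:norm}
Let $\Phi$ have $(s,\tau)$-RWP, and let $\|\cdot\|_\sharp$ be a norm on $\R^N$ with unit ball $B$. With probability at least $1-2e^{-c\kappa}$,
$$\|x\|_2\leq\max\left\{\frac{Cw(B)}{\sqrt\kappa}\|x\|_\sharp,\ 2\tau\|\Phi D_\eps x\|_2\right\}\qquad\text{for all }x\in\R^N.$$
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} with $\delta=1/2$ to $T=\Sb^{N-1}\cap RB$, where $R=\sqrt{c\kappa}/w(B)$. A unit vector $x$ either belongs to $T$ or has $\|x\|_\sharp>R$.
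\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
For $c\leq1$, the assumption on $r$ forces $s\geq n_1+n_2\geq\sqrt N$, so $\kappa\geq s/2$. The unit ball of the nuclear norm $\|\cdot\|_*$ has width at most $\sqrt{n_1}+\sqrt{n_2}$. Let $W=\hat X-X$, so that $\|\Phi D_\eps W\|_2\leq2\eta$. If $c$ is small, then on the event of Corollary \ref{cor:norm},
$$\|W\|_F\leq\max\left\{\frac{\|W\|_*}{6\sqrt r},\ 4\tau\eta\right\}.$$
The inequality $\|\hat X\|_*\leq\|X\|_*$ implies the usual cone condition $\|W\|_*\leq2\sqrt{2r}\|W\|_F+2\sigma_r(X)$; see \cite[equation (6) and Section 4.4]{CM14}. Substituting it and rearranging gives the claim.
\end{proof}

\subsection{The factor $\log s/\log N$ is necessary}

The construction attaches many auxiliary coordinates to a short vector $x$. They will carry a large $\ell_1$ norm whenever $x$ is close to sparse, which yields the width property. When $x$ is flat, they can be filled in at a small cost. To tell the two cases apart we multiply $x$ by heavy-tailed weights and take a maximum. This device goes back to the averaging inequalities of Kwapie\'n and Sch\"utt \cite{KS85}, and it is also used in sketching \cite{A17}.

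\begin{lemma}\label{lm:weights}
Let $n$ be prime and $1\leq m\leq n$. There are vectors $\xi^\ell\in[1,\sqrt m]^n$, indexed by $\ell\in\Z_n^2$, such that $\E_\ell\|\xi^\ell\|_2^2\leq n(1+\log m)$ and
\begin{equation}\label{equ:weights}
\|x\|_2\leq\max\left\{\frac{2\|x\|_1}{\sqrt m},\ 8\,\E_\ell\|\xi^\ell\circ x\|_\infty\right\}\qquad\text{for all }x\in\R^n.
\end{equation}
Here $\E_\ell$ is the uniform average over $\ell$.
\end{lemma}
\begin{proof}
Let $U_i^\ell\in\{1,\dots,n\}$ be congruent to $\ell_1i+\ell_2$ modulo $n$, and put $\xi_i^\ell=\min\{\sqrt{n/U_i^\ell},\sqrt m\}$. For uniformly random $\ell$ these entries are pairwise independent, and
$$\frac1{2y^2}\leq\Pb(\xi_i^\ell\geq y)=\frac{\lfloor n/y^2\rfloor}n\leq\frac1{y^2}\qquad(1\leq y\leq\sqrt m).$$
Integrating the tail gives $\E_\ell(\xi_i^\ell)^2\leq1+\log m$.

For \eqref{equ:weights}, we may assume $\|x\|_2=1$ and $\|x\|_1<\sqrt m/2$. Let $A=\{i:|x_i|\geq m^{-1/2}\}$. Then $\|x_{A^c}\|_2^2\leq\|x\|_1/\sqrt m<1/2$. The events $\{\xi_i^\ell|x_i|\geq1\}$, $i\in A$, are pairwise independent, and their probabilities add up to some $\mu\in[1/4,1]$. By Bonferroni's inequality their union has probability at least $\mu-\mu^2/2\geq1/8$. Hence $\E_\ell\|\xi^\ell\circ x\|_\infty\geq1/8$.
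\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $m=\lceil\max\{81,C_1\}\,s\rceil$, where $C_1$ is the constant in Lemma \ref{lm:lprt}, and choose a prime $n\in[m^2,2m^2]$. If $N<n^8$, then $\log N\leq C\log s$ and so $s\leq C\kappa$. In this case we let $\ker\Phi$ be spanned by a unit vector with $\lceil s\rceil$ equal nonzero entries, and take for $T$ the set of its sign changes, as in \eqref{equ:obvious}. From now on $N\geq n^8$.

\medskip
\noindent\textbf{Step 1: The null space}

Let $K=\min\{2^n,\lfloor\sqrt N\rfloor\}$. Then $K\geq n^2\geq C_1n$, and
\begin{equation}\label{equ:L}
L:=\log(K/n)\geq\frac12\log K\geq\min\left\{\frac n4,\frac{\log N}8\right\}.
\end{equation}
Take $\Gamma$ from Lemma \ref{lm:lprt} and the vectors $\xi^\ell$ from Lemma \ref{lm:weights}. Reserve the first $n$ coordinates of $\R^N$. Among the others, choose disjoint blocks $B_{\ell,j}$ of size $n$, for $\ell\in\Z_n^2$ and $1\leq j\leq K$. There is room for them because $n+n^3K\leq n^4K\leq N$.

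Consider all choices of $x\in\R^n$ and $u^\ell\in\R^K$ that satisfy
\begin{equation}\label{equ:constraint}
\Gamma u^\ell=\xi^\ell\circ x\qquad\text{for every }\ell.
\end{equation}
To each choice associate $v=(x,y)\in\R^N$, where $y$ has the constant value $\sqrt m\,u_j^\ell/n^3$ on $B_{\ell,j}$ and is zero outside the blocks. These vectors form a subspace, and we let $\Phi$ be any matrix with this null space. Observe that
\begin{equation}\label{equ:y}
\|y\|_1=\sqrt m\,\E_\ell\|u^\ell\|_1.
\end{equation}

\medskip
\noindent\textbf{Step 2: $\Phi$ has $s$-WP}

The entries of $\Gamma$ are signs, so \eqref{equ:constraint} implies $\|\xi^\ell\circ x\|_\infty\leq\|u^\ell\|_1$. By \eqref{equ:weights} and \eqref{equ:y}, $\|x\|_2\leq8\|v\|_1/\sqrt m$. Since $y$ is constant on blocks of size $n$, we also have $\|y\|_2\leq\|y\|_1/\sqrt n$. Therefore $\|v\|_2\leq9\|v\|_1/\sqrt m\leq\|v\|_1/\sqrt s$.

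\medskip
\noindent\textbf{Step 3: A narrow set that is never missed}

Given $\eps\in\{\pm1\}^N$, let $x^\eps=(\eps_1,\dots,\eps_n)/\sqrt n$, and solve \eqref{equ:constraint} by means of Lemma \ref{lm:lprt}. This produces a null vector $v^\eps=(x^\eps,y^\eps)$. By \eqref{equ:y} and Lemma \ref{lm:weights},
$$\|y^\eps\|_1\leq C\sqrt m\left(\sqrt{\frac mn}+\sqrt{\frac{1+\log m}L}\right)\leq C'(1+\sqrt\kappa).$$
The last inequality uses $n\geq m^2$, $m\leq Cs$ and \eqref{equ:L}. Let
$$T=\left\{\frac{D_\eps v^\eps}{\|v^\eps\|_2}:\eps\in\{\pm1\}^N\right\}.$$
For every $\eps$, the element of $T$ indexed by $\eps$ lies in $\ker(\Phi D_\eps)$.

It remains to bound $w(T)$. We have $\|v^\eps\|_2\geq1$, and the first $n$ entries of $D_\eps v^\eps$ equal $n^{-1/2}$ for every $\eps$. Hence
$$\sup_{x\in T}|\ip gx|\leq\frac{|g_1+\dots+g_n|}{\sqrt n}+\max_\eps\|y^\eps\|_1\cdot\max_{\ell,j}\frac{\|g_{B_{\ell,j}}\|_1}n.$$
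Each function $\|g_{B_{\ell,j}}\|_1/n$ has mean at most $1$ and is $n^{-1/2}$-Lipschitz. By Gaussian concentration, the expectation of their maximum is at most $1+\sqrt{2\log(n^2K)/n}$, which is at most $3$ because $K\leq2^n$. We conclude that $w(T)\leq1+3C'(1+\sqrt\kappa)$.
\end{proof}

\end{document}
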